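# Experimental Design for Linear Semi-Bandits with Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial semi-bandits in which each of $K$ items has a $d$-dimensional feature vector, an action contains up to $m$ items, and the outcomes within a round may be arbitrarily dependent. Known regret bounds for this model either ignore the features and scale as $\sqrt{mKT}$, or scale at best as $m\sqrt{dT}$. We show that the minimax rate is governed by $N_d$, the largest number of items covered by a face of the action polytope of dimension at most $d$. Our algorithm has regret $O(\sqrt{mN_dT\log(KT)})$ plus a lower-order term, and a lower bound matches this rate up to the logarithm. For matroids, matroid intersections and bipartite perfect matchings, $N_d\le 2m+d$, which improves the feature-based bound by a factor of order $\sqrt{\min\{m,d\}}$. The main tool is a randomized design that moves any fractional action to a face of expected dimension $O(d)$ while keeping its mean and at least half of its information matrix.

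## 1 Introduction

In a combinatorial semi-bandit, the learner repeatedly selects a feasible set of at most $m$ out of $K$ items, such as a spanning tree, a matching or a path. It observes the outcome of each selected item and earns their sum. The minimax regret over $T$ rounds is of order $\sqrt{mKT}$, however the outcomes of one round depend on each other (Audibert et al., 2014; Kveton et al., 2015). When $K$ is large, it is standard to model the mean of item $i$ as $x_i^\top\theta^\star$ for a known $x_i\in\mathbb R^d$. The leading term of the regret can then be reduced to $\tilde O(d\sqrt{mT})$ (Takemura et al., 2021).

That guarantee, however, treats the outcomes of a round as $m$ independent measurements. In applications they come from one user or one state of a network. We therefore keep only the marginal condition

$$
\mathbb E[\,y_{t,i}\mid \text{past, selected set}\,]=x_i^\top\theta^\star
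$$

on the outcome $y_{t,i}$, and leave the joint law arbitrary.

Two approaches remain valid under this condition. One discards the features and pays $\sqrt{mKT}$. The other counts a whole round as one observation and pays at least $m\sqrt{dT}$. For perfect matchings between $m$ users and $m$ products with $d=m$ features, both give $m^{3/2}\sqrt T$ at best, while the simple lower bound is $m\sqrt T$. To our knowledge, this gap has remained open. It raises two questions:

- *How much can one round reveal about $\theta^\star$ when its outcomes are arbitrarily dependent?*
- *Which property of the action family determines the minimax regret?*

We answer both with one geometric quantity. The number of items $K$ in the feature-free rate can be replaced by the largest number of items on a $d$-dimensional face of the action polytope.

### 1.1 Our Contributions

1. **A design for dependent noise.** For any prescribed item marginals, we construct a sampling rule and an unbiased estimator whose weighted second moment is $O(N_d)$ under every noise law (Theorem 4). This order is optimal for *every* action family (Theorem 5).
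2. **Minimax regret.** We obtain regret $O(\sqrt{mN_dT\log(KT)})$ plus a lower-order term (Theorem 7). The rate $\sqrt{mN_dT}$ is optimal as a function of $(m,d,N_d,T)$ (Theorem 9). In the matching example above, the minimax rate is $\tilde\Theta(m\sqrt T)$.
3. **Gap-dependent, PAC and identification guarantees.** The same algorithm has logarithmic regret under a positive gap and identifies the best action (Theorems 7 and 8). All upper bounds tolerate adversarial shifts that affect every action equally.

### 1.2 Related Work

**Semi-bandits.** Degenne and Perchet (2016) and Perrault et al. (2020) exploit the covariance of the outcomes in models without features. Linear features were studied by Qin et al. (2014), Wen et al. (2015) and Takemura et al. (2021). Their concentration arguments process one item at a time, which needs each noise term to be centered given the earlier ones in the same round. Qin and Zhang (2026) treat general function classes through a batch regression oracle whose error grows with the batch size. Li et al. (2019) allow both features and dependent outcomes for ranked lists and obtain $O(m\sqrt{dT\log(KT)})$. Their model also has unknown examination probabilities, which ours does not.

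**Experimental design in bandits.** Phased elimination with the design of Kiefer and Wolfowitz (1960) is standard (Lattimore and Szepesvári, 2020). Wagenmaker et al. (2021) optimize designs under a regret budget. Action-independent shifts were studied by Krishnamurthy et al. (2018). Kim et al. (2025) combine a randomized design with elimination on reward differences to obtain $\tilde O(\sqrt{dT\log K})$ under such shifts, which is the case $m=1$ of our rate.

**Spectral sparsification.** Lemma 3 uses the barrier potential of Batson et al. (2012), in the regularized form of Allen-Zhu et al. (2015). Sparsifying by repeated partial coloring is due to Reis and Rothvoss (2020). Our walk follows Pesenti and Vladu (2023) and Lau et al. (2025), the latter of whom preserve a fixed set of linear constraints. These works reduce the number of nonzero coordinates. We must stay inside an arbitrary polytope, and we reduce the dimension of the current face. Intersecting a polytope with its reflection appears in Barba et al. (2014), and Lemma 10 also follows from a stronger theorem of Dobbins (2015).

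### 1.3 Notations

We write $\lesssim$ to hide universal constants and $\tilde O$ to hide logarithms. For a positive semidefinite $M$, let $\|x\|_M^2=x^\top Mx$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For $w\in\mathbb R^K$, let $\operatorname{supp}(w)=\{i:w_i\ne0\}$ and

$$
x(w)=\sum_i w_ix_i,\qquad \Sigma(w)=\sum_i w_ix_ix_i^\top .
$$

## 2 Preliminaries

### 2.1 Problem Setup: Linear Semi-Bandits with Dependent Noise

The learner knows an action family $\mathcal A\subseteq\{0,1\}^K$ and features $x_1,\dots,x_K$. Let $m=\max_{a\in\mathcal A}\|a\|_1$ and $P=\operatorname{conv}\mathcal A$. We may assume that every item belongs to some action and that the features span $\mathbb R^d$.

In round $t$, the learner draws $a_t\in\mathcal A$ and observes $y_{t,i}$ for each $i\in\operatorname{supp}(a_t)$. Let $\mathcal H_{t-1}$ contain everything that precedes round $t$. Let $\mathcal G_t$ also contain the learner's random choices in that round.

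**Assumption 1 (Bounded outcomes with linear means).** Every observed outcome satisfies $|y_{t,i}|\le1$ and $\mathbb E[y_{t,i}\mid\mathcal G_t]=x_i^\top\theta_t$, where $\theta_t$ is $\mathcal H_{t-1}$-measurable. There is a fixed $\theta^\star$ with $\max_i|x_i^\top\theta^\star|\le1$ such that

$$
\big(x(a)-x(a')\big)^\top(\theta_t-\theta^\star)=0\qquad\text{for all }a,a'\in\mathcal A\text{ and all }t. \tag{1}
$$

The joint law of the outcomes may depend on the round, the history and the action. The main case is $\theta_t=\theta^\star$, and all our lower bounds use only that case. Condition (1) also admits adversarial shifts. For perfect matchings, for example, $2m$ indicator features accommodate arbitrary bounded, time-varying row and column effects.

**Gaps and regret.** Let $a^\star$ maximize $x(a)^\top\theta^\star$. For $w\in P$, let $\Delta(w)=(x(a^\star)-x(w))^\top\theta^\star\in[0,2m]$. We define

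$$
\operatorname{Reg}(T)=\mathbb E\sum_{t=1}^T\Delta(a_t),\qquad \Delta_\star=\min_{a\in\mathcal A\setminus\{a^\star\}}\Delta(a).
$$

### 2.2 Faces of the Action Polytope

For $w\in P$, let

$$
\mathcal T(w)=\{z: w\pm sz\in P\text{ for some }s>0\},\qquad D(w)=\dim\mathcal T(w).
$$

Thus $\mathcal T(w)$ is the direction space of the smallest face containing $w$, and $D(w)$ is the dimension of that face. Vectors in $\mathcal T(w)$ vanish outside $\operatorname{supp}(w)$.

**Definition 1 (Face support).** $N_d=\max\{|\operatorname{supp}(w)|: w\in P,\ D(w)\le d\}$.

**Proposition 2 (Face support of standard families).**

1. For every family, $\max\{m,d\}\le N_d\le\min\{K,\,m(d+1)\}$.
2. For the bases or independent sets of a matroid, $N_d\le m+d$.
3. For the common bases or common independent sets of two matroids, including bipartite matchings, $N_d\le2m+d$.
4. For the source–sink paths of an acyclic graph with node set $V$, $N_d\le|V|+d$.

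The proof is in Appendix A.

## 3 Experimental Design for Dependent Noise

### 3.1 Key Quantity to Control

Fix item marginals $w\in P$ with $\Sigma(w)\succ0$. They determine the expected reward of a round. We remain free to choose any law of the action with mean $w$, and any unbiased estimator $\hat\theta$. Our goal is to control

$$
\mathbb E\|\hat\theta\|^2_{\Sigma(w)}=\sum_i w_i\,\mathbb E(x_i^\top\hat\theta)^2 .
$$

### 3.2 Main Challenges

The usual estimator $\Sigma(w)^{-1}\sum_ia_ix_iy_i$ has second moment at most $|\operatorname{supp}(w)|$ under any dependence. This support can be large, and the second moment can reach $md$ if the sampling rule puts items with similar features in the same action.

We would like to sparsify $w$ first. The sparse point must remain in $P$, have mean $w$, and retain the information in $\Sigma(w)$. Preserving $\Sigma(w)$ exactly imposes $d(d+1)/2$ linear constraints, so it only guarantees a face of that dimension. We show that preserving it up to a factor of two brings the expected dimension down to $O(d)$.

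### 3.3 Proposed Design and Its Guarantees

The design repeatedly writes the current point as a midpoint.

**Lemma 3 (Splitting).** Let $v\in P$ satisfy $\Sigma(v)\succ0$ and $D(v)\ge2$, and put $\eta(v)=23\sqrt{d/D(v)}$. There is a vector $z$ such that $v\pm z\in P$,

$$
-\eta(v)\Sigma(v)\preceq\Sigma(z)\preceq\eta(v)\Sigma(v),\qquad \min\{D(v+z),D(v-z)\}\le\tfrac34D(v).
$$

We use the same formula for $\eta(v)$ when $D(v)=1$, and set $\eta(v)=\infty$ when $D(v)=0$.

> **Algorithm 1. `FSD`: Face-Sampling Design**
>
> **Input:** $w\in P$ with $\Sigma(w)\succ0$.
>
> 1. Set $v_0=w$ and $k=0$.
> 2. While $\eta(v_0)+\dots+\eta(v_k)\le1/2$: obtain $z$ from Lemma 3 at $v_k$, set $v_{k+1}=v_k\pm z$ with a fair random sign, and increase $k$.
> 3. Set $v=v_k$. Play a random $a\in\mathcal A$ with $\mathbb E[a\mid v]=v$.
> 4. Return $\hat\theta=\Sigma(v)^{-1}\sum_ia_ix_iy_i$.

**Theorem 4 (Performance of Algorithm 1).** There are universal constants $C_0,C_1\ge1$ such that

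$$
\mathbb Ev=w,\qquad \Sigma(v)\succeq\tfrac12\Sigma(w)\ \text{ always},\qquad \mathbb E D(v)\le C_0d .
$$

If `FSD` is used in round $t$, then conditionally on $\mathcal H_{t-1}$,

$$
\mathbb Ea=w,\qquad\mathbb E\hat\theta=\theta_t,\qquad \mathbb E\|\hat\theta\|_{\Sigma(w)}^2\le C_1N_d .
$$

Moreover, $\|\hat\theta\|^2_{\Sigma(w)}\le4m\operatorname{tr}(\Sigma(w)^{-1}\Sigma(a))$ always.

**Theorem 5 (Optimality for every family).** For every $\mathcal A$ and $d$, there are features of dimension at most $d+1$, a point $w\in P$, and outcome laws indexed by $\theta^\star$ with the following property. Every action law with mean $w$ and every unbiased one-round estimator satisfy $\mathbb E\|\hat\theta\|^2_{\Sigma(w)}\ge N_d/2$ at $\theta^\star=0$.

**Discussion of Theorems 4 and 5.** With independent noise, the usual estimator has second moment at most $d$ at $\theta^\star=0$. Dependence raises the worst-case value to $N_d$, up to a constant factor, for each action family separately. The extra feature in Theorem 5 does not matter, since $N_{d+1}\le2N_d$ by Lemma 10. The proofs are in Appendices B and C.

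## 4 Analysis of Estimation Error

Theorem 4 controls the variance averaged over the items of $w$. Elimination needs accuracy for all candidates in a set $\mathcal C\subseteq P$, and the noise may place its variance on items that $w$ neglects. We therefore move the marginals toward the directions in which past estimates were large.

Let $N\ge N_d$ be a known bound, such as one from Proposition 2. For a sufficiently large universal constant $C_2$, define

$$
n(\varepsilon,\delta)=\left\lceil C_2\left(\frac{mN\Lambda}{\varepsilon^2}+\frac{m^2d(d+\Lambda)}{\varepsilon}\right)\right\rceil,\qquad \Lambda=\log\frac{2K+1}{\delta}. \tag{2}
$$

> **Algorithm 2. `VTE`: Variance-Tracking Estimation**
>
> **Input:** a compact convex set $\mathcal C\subseteq P$, accuracy $\varepsilon$, confidence $\delta$.
>
> 1. Choose $w^0\in\arg\max_{w\in\mathcal C}\log\det\Sigma(w)$ and put $\Sigma_0=\Sigma(w^0)$.
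> 2. Set $Q(w)=\Sigma_0^{-1/2}\Sigma(w)\Sigma_0^{-1/2}$, $B=32m^2d/\varepsilon$, $n=n(\varepsilon,\delta)$ and $q_1=w^0$.
> 3. For $t=1,\dots,n$:
>    - Run `FSD` on $w_t=(w^0+q_t)/2$ to obtain $\hat\theta_t$. Put $g_t=\Sigma_0^{1/2}\hat\theta_t$.
>    - Choose $q_{t+1}\in\arg\min_{q\in\mathcal C}\|Q(q)-Q(q_t)-g_tg_t^\top/B\|_F$.
> 4. Return $\bar\theta=\frac1n\sum_t\hat\theta_t$.

**Theorem 6 (Estimation error upper bound).** Let $\varepsilon\in(0,2m]$ and $\delta\in(0,1)$. Suppose that $\mathcal C$ contains every $w\in P$ with $\Delta(w)\le\varepsilon/2$. Then `VTE` is well defined, and with probability at least $1-\delta$,

$$
\big|(x(u)-x(w))^\top(\bar\theta-\theta^\star)\big|\le\varepsilon/8\qquad\text{for all }u,w\in\mathcal C.
$$

**Discussion of Theorem 6.** The procedure does not fit a noise model, so the noise law may change in every round. It also plays only marginals in $\mathcal C$, which keeps its regret small once $\mathcal C$ contains only good candidates. The proof is in Appendix D.

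## 5 Main Algorithm with Minimax Regret, PAC and Identification Guarantees

### 5.1 Proposed Algorithm

We eliminate fractional actions, so that the surviving set stays convex.

> **Algorithm 3. `FSE`: Face Sampling with Elimination**
>
> **Input:** $N\ge N_d$ and $\delta\in(0,1)$. Set $\mathcal C_0=P$. For $\ell=0,1,\dots$:
>
> 1. If some $a\in\mathcal A$ satisfies $\|w-a\|_\infty<1/2$ for all $w\in\mathcal C_\ell$, commit to $a$ for all remaining rounds.
> 2. Set $\varepsilon_\ell=2m\,2^{-\ell}$ and $\delta_\ell=\delta/((\ell+1)(\ell+2))$. Run `VTE`$(\mathcal C_\ell,\varepsilon_\ell,\delta_\ell)$ to obtain $\bar\theta_\ell$.
> 3. Set $\mathcal C_{\ell+1}=\{w\in\mathcal C_\ell:\ \max_{u\in\mathcal C_\ell}(x(u)-x(w))^\top\bar\theta_\ell\le3\varepsilon_\ell/8\}$.

If $\Sigma$ is singular throughout $\mathcal C_\ell$, the learner plays arbitrarily. This happens only on a failure event.

### 5.2 Regret Analysis

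**Theorem 7 (Regret bounds of `FSE`).** Let $T\ge2$, $\delta=1/T$ and $L_T=\log(KT)$. Under Assumption 1,

$$
\operatorname{Reg}(T)\lesssim\sqrt{mNTL_T}+m^2d(d+L_T)\log T .
$$

If $\Delta_\star>0$, then also

$$
\operatorname{Reg}(T)\lesssim\frac{mNL_T}{\Delta_\star}+m^2d(d+L_T)\log T .
$$

**Discussion of Theorem 7.** With $N=N_d$, the leading term is at most $\sqrt{m\min\{K,m(d+1)\}TL_T}$, which recovers both earlier rates up to the logarithm. For matroids and their intersections it is $O(\sqrt{m(m+d)TL_T})$. For paths it is $O(\sqrt{m(|V|+d)TL_T})$, which depends on the number of edges only through $L_T$. Appendix F replaces $L_T$ by $d\log(mdT)$ when $K$ is very large.

### 5.3 PAC and Identification Guarantees

**Theorem 8 (Sample complexity of `FSE`).** For $\varepsilon\in(0,2m]$, let $\tau(\varepsilon)=\sum_{\ell:\varepsilon_\ell\ge\varepsilon}n(\varepsilon_\ell,\delta_\ell)$, so that

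$$
\tau(\varepsilon)=\tilde O\!\left(\frac{mN}{\varepsilon^2}+\frac{m^2d^2}{\varepsilon}\right).
$$

With probability at least $1-\delta$, the marginals played in every round after $\tau(\varepsilon)$ have gap at most $\varepsilon$. On the same event, if $\Delta_\star>0$, then `FSE` commits to $a^\star$ within $\tau(\Delta_\star/2)$ rounds.

### 5.4 Lower Bounds

**Theorem 9 (Regret lower bounds).**

1. Let $m,d,N$ be powers of two with $\max\{2m,d\}\le N\le md$, and let $T\ge N/m$. There are a family with $N_d=N$ and $d$-dimensional features on which every algorithm has worst-case regret $\gtrsim\sqrt{mNT}$.
2. For every family, already with $d=1$, every algorithm has worst-case regret at least $\frac1{16}\sqrt T\max_{a,a'\in\mathcal A}\|a-a'\|_1$.

**Discussion of Theorem 9.** Both parts are standard constructions, and part 1 follows the block instances of Audibert et al. (2014) and Kveton et al. (2015). By Proposition 2, part 1 covers the whole range of $N_d$ up to constants. Part 2 and Theorem 7 settle the rate for perfect matchings of a complete bipartite graph and for spanning trees of a complete graph. With at most $m$ features and large $T$, it is $\tilde\Theta(m\sqrt T)$. The proofs for this section are in Appendix E.

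## 6 High-level Proof Sketch

The main step is Lemma 3. We walk from $z=0$ inside the symmetric body $\{z:v\pm z\in P\}$ and never leave a face once we reach it. A Kiefer–Wolfowitz design on the functionals $z\mapsto z_i/v_i$ supplies a Euclidean norm that is at most one on this body. In that norm, the curvature of the spectral barrier is small in most directions. The walk can therefore continue until half of the directions are blocked by $v+z$ or by $v-z$. One of these two points then blocks at least a quarter of them.

A fair sign preserves the mean, and with probability at least one half it reduces the face dimension by a constant factor. The spectral losses then behave like a geometric series that becomes significant only at dimension $O(d)$. Such a face covers $O(N_d)$ items, and the support size bounds the second moment under any dependence.

## 7 Conclusion

Under arbitrary dependence, the face support $N_d$ determines the worst-case design value of every action family. It also determines the minimax regret over families with given $(m,d,N_d)$, up to a logarithmic factor and a lower-order term. We do not claim that $\sqrt{mN_dT}$ is optimal for each individual family. The algorithm uses convex programs over $P$ and polynomially many line searches and face computations. We assumed these to be exact and did not optimize constants. Changing features and unrestricted adversarial $\theta_t$ remain open.

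# Appendix

## A Proof of Proposition 2 and a Covering Lemma

**Part 1.** By Carathéodory's theorem, a point with $D(w)\le d$ is a mixture of $d+1$ actions. This gives the upper bound. A largest action shows $N_d\ge m$. If $\dim P\le d$, then $N_d=K\ge d$. Otherwise $P$ has a $d$-dimensional face, on which at least $d$ coordinates are nonconstant.

**Parts 2 and 3.** We use three classical facts (Lau et al., 2011, Chapter 5):

- The independent-set polytope of a matroid with rank function $r$ is $\{w\ge0:\sum_{i\in U}w_i\le r(U)\text{ for all }U\}$.
- The polytope of common independent sets of two matroids is the intersection of their two polytopes.
- For one matroid, the indicator vectors of the sets tight at $w$ are spanned by those of a chain of tight sets.

Restrict such a chain to $\operatorname{supp}(w)$. Its distinct nonempty members have distinct $w$-masses, and each mass is an integer in $\{1,\dots,m\}$. So each matroid contributes at most $m$ independent tight constraints on the support. Hence $D(w)\ge|\operatorname{supp}(w)|-m$ for one matroid, and $D(w)\ge|\operatorname{supp}(w)|-2m$ for two. Bases and common bases form faces of these polytopes.

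**Part 4.** Here $P$ is defined by $w\ge0$ and $|V|$ flow equations. Thus $D(w)\ge|\operatorname{supp}(w)|-|V|$. ∎

**Lemma 10 (Covering a face).** Every $v\in P$ satisfies $|\operatorname{supp}(v)|\le N_d\max\{1,\lceil D(v)/d\rceil\}$.

*Proof.* The case $D(v)=0$ is immediate. Otherwise, let $F$ be the smallest face containing $v$. We choose points $u_1,u_2,\dots\in F$ with $D(u_j)\le d$ until their direction spaces span $\mathcal T(v)$.

Let $W$ be the span so far and put $k=\min\{d,D(v)-\dim W\}\ge1$. Choose a linear map $\pi:\mathbb R^K\to\mathbb R^k$ that vanishes on $W$ and maps $\mathcal T(v)$ onto $\mathbb R^k$. A vertex $u$ of any nonempty fiber $F\cap\pi^{-1}(c)$ satisfies $\mathcal T(u)\cap\ker\pi=\{0\}$, so $D(u)\le k$.

The full-dimensional set $\pi(F)$ is therefore covered by the images of finitely many faces of dimension at most $k$. One of these images is full-dimensional. Taking the next point in the relative interior of that face raises $\dim W$ by $k$. So $\lceil D(v)/d\rceil$ points suffice.

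If item $i$ lies in none of their supports, then coordinate $i$ vanishes on every $\mathcal T(u_j)$, and hence on $\mathcal T(v)$. It follows that $v_i=(u_1)_i=0$. ∎

## B Proof of Lemma 3

Write $D=D(v)$ and $J=\operatorname{supp}(v)$.

**Step 1: A norm on the face.** The Kiefer–Wolfowitz theorem states that for finitely many vectors $f_i$ spanning $\mathbb R^D$, some probability vector $p$ satisfies $f_i^\top(\sum_jp_jf_jf_j^\top)^{-1}f_i\le D$ for all $i$. Apply it to the functionals $z\mapsto z_i/v_i$, $i\in J$, on $\mathcal T(v)$. We obtain a Euclidean norm $|z|^2=\sum_{i\in J}p_i(z_i/v_i)^2$ with

$$
|z_i/v_i|\le\sqrt D\,|z|\qquad\text{for all }i\in J,\ z\in\mathcal T(v). \tag{3}
$$

Call $z$ *feasible* if $v\pm z\in P$. A feasible $z$ lies in $\mathcal T(v)$ and has $|z_i|\le v_i$, so $|z|\le1$. It also satisfies $\mathcal T(v\pm z)\subseteq\mathcal T(v)$.

**Step 2: The potential.** Put $u_i=\sqrt{v_i}\,\Sigma(v)^{-1/2}x_i$, so that $\sum_iu_iu_i^\top=I$. Define

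$$
M(z)=\Sigma(v)^{-1/2}\Sigma(z)\Sigma(v)^{-1/2}=\sum_{i\in J}\frac{z_i}{v_i}u_iu_i^\top .
$$

By (3), $\|M(z)\|\le\sqrt D|z|$. With $\alpha=16/D$, let

$$
\Phi(z)=\min_{\rho>\|M(z)\|}\Big\{\rho+\alpha\operatorname{tr}(\rho I-M(z))^{-1}+\alpha\operatorname{tr}(\rho I+M(z))^{-1}\Big\}.
$$

Then $\Phi(z)\ge\|M(z)\|$ and $\Phi(0)=8\sqrt{2d/D}$.

Fix $z$, and let $R_\pm=(\rho I\mp M(z))^{-1}$ at the minimizing $\rho$. Stationarity in $\rho$ gives the first relation below, and the other two follow from it:

$$
\alpha\operatorname{tr}(R_+^2+R_-^2)=1,\qquad\|R_\pm\|\le\frac{\sqrt D}4,\qquad\operatorname{tr}(R_++R_-)\le\frac{\sqrt{2dD}}4. \tag{4}
$$

Let $h\in\mathcal T(v)$ with $|h|=1$, and let $0\le s\le2/D$. Then $\|sR_\pm^{1/2}M(h)R_\pm^{1/2}\|\le1/2$, so the same $\rho$ is admissible at $z+sh$. The inequality $(I-Y)^{-1}\preceq I+Y+2Y^2$ for symmetric $Y$ with $\|Y\|\le1/2$ yields

$$
\Phi(z+sh)\le\Phi(z)+s\alpha\operatorname{tr}\big((R_+^2-R_-^2)M(h)\big)+2s^2\|\mathcal Lh\|_F^2, \tag{5}
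$$

where $\mathcal Lh=\sqrt\alpha\,\big(R_+^{1/2}M(h)R_+,\ R_-^{1/2}M(h)R_-\big)$.

**Step 3: Directions of small curvature.** The operator $\mathcal L$ on $(\mathcal T(v),|\cdot|)$ is a sum of rank-one operators, one for each $i\in J$ and each sign $\sigma$. By (3), Cauchy–Schwarz and (4),

$$
\|\mathcal L\|_*\le\sqrt{\alpha D}\sum_{i,\sigma}\|R_\sigma^{1/2}u_i\|_2\|R_\sigma u_i\|_2
\le\sqrt{\alpha D\operatorname{tr}(R_++R_-)\operatorname{tr}(R_+^2+R_-^2)}
\le\Big(\frac{D\sqrt{2dD}}4\Big)^{1/2}.
$$

On a subspace of dimension $r$, the smallest singular value of $\mathcal L$ is at most $\|\mathcal L\|_*/r$. Hence every subspace of $\mathcal T(v)$ of dimension at least $D/4$ contains a unit vector $h$ with

$$
\|\mathcal Lh\|_F^2\le4\sqrt{2d/D}. \tag{6}
$$

**Step 4: The walk.** Start at $z=0$, and continue while $G(z)=\mathcal T(v+z)\cap\mathcal T(v-z)$ has dimension greater than $D/2$. The vectors of $G(z)$ orthogonal to $z$, in the inner product of $|\cdot|$, form a subspace of dimension at least $(D-1)/2\ge D/4$.

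Choose a unit vector $h$ in this subspace satisfying (6), with the sign that makes the linear term of (5) nonpositive. Move to $z+sh$, where $s\in(0,2/D]$ is the largest value that keeps the point feasible. This raises $|z|^2$ by $s^2$ and raises $\Phi$ by at most $8s^2\sqrt{2d/D}$.

Since $|z|\le1$ throughout, at most $D^2/4$ steps have $s=2/D$. Both points $v\pm z$ stay in their current faces, so $G(z)$ never grows. Each shorter step removes $h$ from $G(z)$, so there are at most $D$ shorter steps. The walk therefore stops, and at that point

$$
\|M(z)\|\le\Phi(z)\le16\sqrt{2d/D}\le\eta(v),\qquad D(v+z)+D(v-z)\le D+\dim G(z)\le\tfrac32D .\qquad∎
$$

## C Proofs of Theorems 4 and 5

### C.1 Proof of Theorem 4

**Step 1: Mean and information.** Each $\eta(v_k)$ is at least $23/\sqrt K$, so the loop has fewer than $\sqrt K$ iterations. The sequence $v_k$ is a martingale, and hence $\mathbb Ev=w$. The values $\eta(v_k)$ of the executed splits sum to at most $1/2$. Taking the product over these splits,

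$$
\Sigma(v)\succeq\prod_k(1-\eta(v_k))\,\Sigma(w)\succeq\tfrac12\Sigma(w).
$$

**Step 2: Dimension.** Fix $r>0$. For $j\ge0$, let $G_j$ count the indices $k$, including the last, with $D(v_k)\in[(4/3)^jr,(4/3)^{j+1}r)$. The dimension never increases. Each split from this interval leaves it with conditional probability at least $1/2$. Thus $\mathbb P(G_j>k)\le2^{-k}$ for every integer $k\ge0$, and $(\mathbb EG_j^4)^{1/4}\le4$.

If $D(v)\ge r$, then the stopping rule implies

$$
\frac12<\sum_k\eta(v_k)\le23\sqrt{d/r}\,\sum_{j\ge0}(3/4)^{j/2}G_j ,
$$

where the first sum includes the last index. By Minkowski's inequality, the sum over $j$ has a universally bounded fourth moment. Markov's inequality gives $\mathbb P(D(v)\ge r)\lesssim(d/r)^2$. Integrating over $r\ge d$ yields $\mathbb ED(v)\le C_0d$.

**Step 3: The estimator.** By Assumption 1, $\mathbb E[\hat\theta\mid v]=\Sigma(v)^{-1}\mathbb E[\Sigma(a)\mid v]\,\theta_t=\theta_t$. For every outcome vector, Cauchy–Schwarz gives

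$$
\|\hat\theta\|_{\Sigma(v)}^2=\sum_ia_iy_i\,x_i^\top\hat\theta\le\Big(\sum_{i\in\operatorname{supp}(v)}\frac{a_i}{v_i}\Big)^{1/2}\|\hat\theta\|_{\Sigma(v)} .
$$

Combining this with Steps 1 and 2 and Lemma 10,

$$
\mathbb E\|\hat\theta\|^2_{\Sigma(w)}\le2\,\mathbb E|\operatorname{supp}(v)|\le2(1+C_0)N_d .
$$

Finally, two applications of $\Sigma(v)\succeq\Sigma(w)/2$ give

$$
\|\hat\theta\|_{\Sigma(w)}\le2\sum_ia_i\|x_i\|_{\Sigma(w)^{-1}}\le2\sqrt{m\operatorname{tr}(\Sigma(w)^{-1}\Sigma(a))}.\qquad∎
$$

### C.2 Proof of Theorem 5

Take a face $F_k$ of dimension $k\le d$ that covers $N_d$ items, and a chain of faces $F_0\subset\dots\subset F_k$ with $\dim F_j=j$. Put $F_{-1}=\emptyset$. Let $I_j$ consist of the items covered by $F_j$ but not by $F_{j-1}$, so that $\sum_j|I_j|=N_d$.

The coordinates in $I_j$ coincide on $F_j$. This is clear for $j=0$. For $j\ge1$, they are nonzero affine functions on $F_j$ that vanish on its facet $F_{j-1}$, so they are proportional. They take values in $\{0,1\}$ on vertices, so they are equal. Moreover, they equal one at every vertex of $F_j\setminus F_{j-1}$.

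Choose such a vertex $a^{(j)}$ for each $j$. For small $\gamma>0$, let $w=\sum_j\gamma^ja^{(j)}/\sum_j\gamma^j$. For nonempty $I_j$, put $\omega_j=\min_{i\in I_j}w_i\ge\gamma^j/2$.

Consider any action law with mean $w$. There is a nonnegative affine function $f_j$ on $P$ that vanishes on $F_j$ and is at least one at every other vertex. Hence $\mathbb P(a\notin F_j)\le f_j(w)=O(\gamma^{j+1})$, with a constant that does not depend on the law. For $\gamma$ small enough,

$$
p_j:=\mathbb P(\operatorname{supp}(a)\cap I_j\ne\emptyset)\le\omega_j+\mathbb P(a\notin F_j)\le2\omega_j .
$$

Use the indicators of the nonempty blocks $I_j$ as features. All items of block $j$ share one $\pm1$ outcome with mean $\theta_j^\star$, independently across blocks. Other items have outcome zero. The Fisher information of one round at $\theta^\star=0$ is $\operatorname{diag}(p_j)$. The Cramér–Rao inequality gives

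$$
\mathbb E\|\hat\theta\|_{\Sigma(w)}^2\ge\sum_j|I_j|\,\omega_j/p_j\ge N_d/2 .\qquad∎
$$

## D Proof of Theorem 6

**Step 0: Preparations.** For each $a\in\mathcal A$, the point $(1-\frac\varepsilon{4m})a^\star+\frac\varepsilon{4m}a$ has gap at most $\varepsilon/2$, so it lies in $\mathcal C$. Averaging these points shows that $\Sigma_0\succ0$. First-order optimality of $w^0$ gives

$$
\operatorname{tr}Q(w)\le d\qquad\text{for all }w\in\mathcal C. \tag{7}
$$

Therefore $\operatorname{tr}Q(a)\le4md/\varepsilon$ for every action.

Put $\xi_t=\|\hat\theta_t\|^2_{\Sigma(w_t)}$. Since $\Sigma(w_t)\succeq\Sigma_0/2$, Theorem 4 gives $\xi_t\le B$ and $\mathbb E[\xi_t\mid\mathcal H_{t-1}]\le C_1N$. We also have

$$
\|g_t\|_2^2+g_t^\top Q(q_t)g_t=2\xi_t,\qquad\text{and so}\qquad\|g_t\|_2^2\le2B. \tag{8}
$$

**Step 1: Second moments of all candidates.** Let $Z_{t,i}=x_i^\top\hat\theta_t$, so that $\sum_iw_iZ_{t,i}^2=g_t^\top Q(w)g_t$. The update of $Q(q_t)$ is projected gradient ascent on the convex set $Q(\mathcal C)$ (Zinkevich, 2003). Projection is nonexpansive, so telescoping gives, for every $w\in\mathcal C$,

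$$
\sum_tg_t^\top Q(w)g_t\le\sum_tg_t^\top Q(q_t)g_t+\frac1{2B}\sum_t\|g_t\|_2^4+\frac B2\|Q(w)-Q(q_1)\|_F^2\le2\sum_t\xi_t+Bd^2 .
$$

The last inequality uses (7) and (8).

Since $e^s\le1+2s$ on $[0,1]$, we have $\mathbb E\exp(\sum_t\xi_t/B)\le\exp(2C_1Nn/B)$. Thus, with probability at least $1-e^{-\Lambda}$,

$$
\sup_{w\in\mathcal C}\sum_iw_i\sum_tZ_{t,i}^2\le V:=4C_1Nn+B(2\Lambda+d^2). \tag{9}
$$

**Step 2: Deviations of single items.** By (8), $|Z_{t,i}|\le b_i:=\sqrt{2B}\,\|x_i\|_{\Sigma_0^{-1}}$. Set $\lambda=\sqrt{m\Lambda/V}$ and $\lambda_i=(\lambda^{-1}+2b_i)^{-1}$.

For $|s|\le1/2$ we have $e^{s-s^2}\le1+s$. Hence, for either sign, $\exp(\pm\lambda_i(Z_{t,i}-x_i^\top\theta_t)-\lambda_i^2Z_{t,i}^2)$ has conditional mean at most one. Multiply over $t$, apply Markov's inequality, and take a union bound. With probability at least $1-2Ke^{-\Lambda}$, every item satisfies

$$
\Big|\sum_t(Z_{t,i}-x_i^\top\theta_t)\Big|\le\lambda\sum_tZ_{t,i}^2+\frac\Lambda\lambda+2b_i\Lambda . \tag{10}
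$$

**Step 3: Combining the bounds.** Let $\theta^\circ=\frac1n\sum_t\theta_t$ and $w\in\mathcal C$. We have $\sum_iw_i\le m$, and (7) gives $\sum_iw_ib_i\le\sqrt{2Bmd}$. Summing (10) with weights $w_i$ and using (9),

$$
|x(w)^\top(\bar\theta-\theta^\circ)|\le\frac{2\sqrt{m\Lambda V}+2\Lambda\sqrt{2Bmd}}{n}
\lesssim\sqrt{\frac{mN\Lambda}n}+\frac\varepsilon n\sqrt{\frac{md\Lambda}{\varepsilon^2}\cdot\frac{m^2d(d+\Lambda)}\varepsilon}.
$$

By (2) and $d\le N$, the right-hand side is $O(\varepsilon/\sqrt{C_2})$. So the error is at most $\varepsilon/32$ for large enough $C_2$. By (1), $\theta^\circ$ and $\theta^\star$ agree on $x(u)-x(w)$ for all $u,w\in P$. The triangle inequality completes the proof. ∎

## E Proofs for Section 5

### E.1 Proofs of Theorems 7 and 8

Call phase $\ell$ *good* if, at its start,

$$
\{w\in P:\Delta(w)\le\varepsilon_\ell/2\}\subseteq\mathcal C_\ell\subseteq\{w\in P:\Delta(w)\le\varepsilon_\ell\}.
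$$

Phase $0$ is good. Suppose that phase $\ell$ is good. By Theorem 6, with conditional probability at least $1-\delta_\ell$, the estimated gap in step 3 is within $\varepsilon_\ell/8$ of $\Delta(w)$ throughout $\mathcal C_\ell$. Then every point with gap at most $\varepsilon_\ell/4$ survives, and every survivor has gap at most $\varepsilon_\ell/2$. So phase $\ell+1$ is good. Since $\sum_\ell\delta_\ell=\delta$, all phases are good with probability at least $1-\delta$.

In a good phase, $a^\star\in\mathcal C_\ell$, so the algorithm can commit only to $a^\star$. If $\varepsilon_\ell<\Delta_\star/2$, every mixture of actions with mean in $\mathcal C_\ell$ gives $a^\star$ weight greater than $1/2$, so the algorithm does commit. All marginals played in a good phase have gap at most $\varepsilon_\ell$. This proves Theorem 8.

Now take $\delta=1/T$. Since $n(\varepsilon_\ell,\delta_\ell)\ge4^{\ell-1}$, only $O(\log T)$ phases start by round $T$, and each has $\Lambda\lesssim L_T$. Whether a phase is good is determined at its start, and the conditional expected gap of a round equals the gap of its marginals. For any $\varepsilon>0$, summing over these phases gives

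$$
\operatorname{Reg}(T)\le2mT\delta+\varepsilon T+\sum_{\ell:\varepsilon_\ell\ge\varepsilon}\varepsilon_\ell\,n(\varepsilon_\ell,\delta_\ell)
\lesssim\varepsilon T+\frac{mNL_T}\varepsilon+m^2d(d+L_T)\log T .
$$

The choice $\varepsilon=\sqrt{mNL_T/T}$ proves the first bound of Theorem 7. For $\varepsilon=\Delta_\star/2$, the term $\varepsilon T$ can be dropped because the algorithm has committed. This proves the second bound. ∎

### E.2 Proof of Theorem 9

**Part 1.** Put $g=md/N$, $b=N/m$ and $k=N/d$. Form $g$ groups, each with $b$ disjoint blocks of $k$ items. An action takes one block from every group. The features are the $gb=d$ block indicators. Since $\dim P\le d$, we have $N_d=K=N$.

Let the items of a block share one $\pm1$ outcome, independently across blocks and rounds. Each group is then a $b$-armed bandit with rewards $\pm k$. For $T\ge b\ge2$, there is a prior on $b$-armed Bernoulli bandits under which every randomized algorithm has expected regret $\gtrsim\sqrt{bT}$ (Auer et al., 2002, Theorem 5.1 and its proof).

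Draw the groups independently from this prior. For any one group, the other groups act as internal randomness of the learner. The total regret is therefore $\gtrsim gk\sqrt{bT}=\sqrt{mNT}$.

**Part 2.** Let $a,a'$ attain the maximal distance $h$. Put $x_i=a_i-a_i'$ and $y_{t,i}=x_i\zeta_t$. The $\zeta_t$ are independent signs with mean $\theta^\star\in\{\pm\gamma\}$, where $\gamma=1/(4\sqrt T)$.

The gaps of any action under the two parameters sum to at least $\gamma h$. The two laws of the history have KL divergence at most $3\gamma^2T=3/16$, so their total variation distance is below $1/2$. The two regrets thus sum to at least $\gamma hT/2$, and one of them is at least $h\sqrt T/16$. ∎

## F A $K$-Independent Bound

The number of items enters only through the union bound in (10). We show that in (2) it can be replaced by $K'=(Cmd/\varepsilon)^{3d}$ for a universal constant $C$.

Let $\kappa=\varepsilon/(200m)$. By Step 0 of Appendix D, every item satisfies $\|x_i\|^2_{\Sigma_0^{-1}}\le4md/\varepsilon$. Take a maximal subset of items that is $(\kappa/\sqrt{2B})$-separated in this norm. A volume comparison shows that it has at most $K'$ elements. Apply (10) only to these representatives.

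If $i'$ represents $i$, then $Z_{t,i}$ and $Z_{t,i'}$ differ by at most $\kappa$. The same holds for their conditional means, and for $b_i$ and $b_{i'}$. Also $\kappa\le1$, $\lambda\le1$ and $\Lambda\le n$. Hence (10) holds for every item after doubling its first term and adding $6\kappa n$.

In Step 3, the doubling is absorbed into $C_2$, and the added term contributes at most $6m\kappa<\varepsilon/32$. So Theorem 6 remains valid. With this choice of phase lengths, Theorem 7 holds with $L_T=d\log(mdT)$. ∎
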